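# EXACT BREAKDOWN OF THE SHARED-COPULA GAIN UNDER ONE OMITTED COVARIATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assuming that potential outcomes have the same copula at every covariate value can raise the worst-case value of a treatment policy. We determine when this gain is lost if the assumption holds only after conditioning on one further, unobserved covariate. That covariate does not confound treatment, but its effect on outcomes is unrestricted. We consider continuous bounded outcomes and a piecewise-linear improvement score. With two treatments, one omitted binary covariate restores the entire assumption-free identified set of every deterministic policy, for every observed law. With $J$ treatments, the number of levels that always erases the gain is exactly $J$ for deterministic policies and exactly $J(J+1)/2$ for randomized ones. With two treatments, even if nothing is omitted, one irrelevant continuous covariate prevents any distribution-free confidence bound from certifying a gain with probability above its error level. We also find the optimal rate of certification on equally likely covariate cells, and the optimal constant for Wasserstein violations of copula invariance under Lipschitz quantiles.

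## 1 INTRODUCTION

Whether a policy gives an individual the better treatment depends on the joint law of the potential outcomes, and data reveal only the marginals. The usual response is to take the worst coupling separately at each covariate value (Fan & Park, 2010; Kallus, 2022; Cui & Han, 2025). This *rectangular* value needs no dependence assumption, but it can be low.

Anonymous (2027) proposes requiring one unknown copula to hold at all covariate values. The worst-case value then exceeds the rectangular one by a *shared-copula gain*. That work learns the corresponding maximin policy with an error governed by the accuracy of estimated conditional quantiles. It also shows that violations of invariance of Wasserstein size $\rho$ cost at most $L_Q\rho/\kappa$, where $L_Q$ is a Lipschitz constant for the quantiles and $\kappa$ is the width of the score.

Copula invariance, however, is a statement about a particular list of covariates. Rank dependence might be stable among patients with the same record and the same disease subtype, while the subtype goes unrecorded. In a randomized trial, such an omission does not invalidate average effects or rectangular bounds. For the shared-copula value it raises a question:

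> *How many levels can an omitted covariate have before copula invariance adds nothing to the rectangular bound?*

We make three **contributions**. (1) We find the exact breakdown thresholds. With two treatments they are two levels for deterministic policies and three for randomized ones. With $J$ treatments they are $J$ and $J(J+1)/2$, and almost all of the gain can survive $o(J^2)$ levels. (2) For two treatments, we show that the same constructions limit distribution-free inference when invariance holds exactly given the observed covariates. On $K$ equally likely cells with a correct working model, the worst-case certification error has order $\min\{1,K^{1/4}/(\kappa\sqrt n)\}$. (3) We show that the sensitivity bound $L_Q\rho/\kappa$ can be halved and that no smaller constant is valid.

## 2 RELATED WORK

**Extremal couplings.** Sharp bounds on the distribution of a difference go back to Makarov (1982) and Rüschendorf (1982). For an indicator utility, a cyclic shift of ranks is a classical extremal construction (see also Frank et al., 1987). Theorem 1 extends it to the continuous score and reads its two segments as latent types. We also use the rearrangement inequality of Cambanis et al. (1976). Copulas made of finitely many monotone segments are dense (Mikusiński et al., 1992), as are copulas whose conditional copula is constant (Mroz et al., 2021). Those approximations use a growing number of pieces. We obtain exact equality of values with a fixed number, and prove that number optimal over all choices of shared copula.

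**Fragility of dependence assumptions.** Derumigny & Fermanian (2017) observe that a constant conditional copula need not remain constant when covariates are coarsened. Masten & Poirier (2020) relax rank invariance by mixing it with an arbitrary copula. In our collapse results, every component of the mixture is exactly rank invariant.

**Distribution-free inference.** Hiding variation in a finely divided covariate is an established route to impossibility results (Shah & Peters, 2020; Barber, 2020). Tao et al. (2026) prove a related impossibility for predicting individual treatment effects. The scale $K^{1/4}/\sqrt n$ and its proof techniques come from uniformity testing (Paninski, 2008) and regression inference (Lee & Barber, 2021), and Section 4.2 adapts them. For the rectangular value, Ji et al. (2023) give bounds that remain asymptotically valid in experiments under arbitrary outcome-model error. Theorem 3 shows that this cannot be extended to the shared-copula gain.

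## 3 PROBLEM SETUP

**Data.** We observe independent copies of $(X,A,Y)$, with Euclidean covariates $X$ and treatment $A\in\{0,\dots,J-1\}$, where $J\ge2$. The next two assumptions hold throughout.

**Assumption 1** (Causal identification)**.** *We have $Y=Y(A)$, the potential outcomes are independent of $A$ given $X$, and all propensities are bounded away from zero.*

**Assumption 2** (Continuous bounded outcomes)**.** *Each conditional distribution function $F_a(\cdot\mid x)$ of $Y(a)$ is continuous, with support in $[-B,B]$. Its quantile function is $Q_a(\cdot\mid x)$.*

**Policies and utility.** Fix $\delta\ge0$ and $\kappa>0$. Write $[t]_0^1=\min\{1,\max(t,0)\}$ and
$$s(t)=\Big[\frac{t-\delta}{\kappa}\Big]_0^1,\qquad c_a(y)=s\Big(y_a-\max_{b\ne a}y_b\Big).$$
A policy assigns arm $a$ with probability $\pi_a(x)$. It is deterministic if these probabilities are all zero or one. If $\mu_x$ is the joint law of the potential outcomes given $X=x$, the value of $\pi$ is
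$$V(\pi;\mu)=\mathbb E_X\sum_a\pi_a(X)\int c_a\,d\mu_X .$$
For $J=2$ this is the value in Anonymous (2027). Let $\mathcal I_{\rm rect}(\pi)$ be its range over all measurable families of couplings of the identified marginals, and let $\underline V_{\rm rect}(\pi)$ be the infimum.

**Omitted types.** A law is *comonotone*, or rank invariant, if its coordinates are nondecreasing functions of one uniform variable.

**Definition 1** ($k$-type law)**.** *A family of couplings is a $k$-type law if it has a measurable representation*
$$\mu_x=\sum_{w=1}^k p_w(x)\,\mu_{x,w}$$
*in which all components of positive weight have the same copula $C$, not depending on $x$ or $w$.*

The component label $W$ is the omitted covariate, and copula invariance holds given $(X,W)$. Drawing $A$ from its propensity, independently of $W$ and the potential outcomes given $X$, reproduces the observed law. Thus $W$ need not be a confounder.

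**Objective.** Let $\mathcal I_k(\pi)$ be the range of $V(\pi;\mu)$ over $k$-type laws with $C$ unrestricted. Define
$$\underline V_k(\pi)=\inf\mathcal I_k(\pi),\qquad H_k(\pi)=\underline V_k(\pi)-\underline V_{\rm rect}(\pi).$$
Then $\underline V_1$ and $H_1$ are the shared-copula value and gain of Anonymous (2027), and $H_1\ge H_2\ge\dots\ge0$.

## 4 SHARP LIMITS OF THE SHARED-COPULA GAIN

We begin with the number of types at which the gain vanishes. We then derive consequences for finite samples and for approximate invariance.

### 4.1 Breakdown under an Omitted Covariate

**Theorem 1** (One binary covariate)**.** *Let $J=2$. For every observed law and every deterministic policy,*
$$\mathcal I_2(\pi)=\mathcal I_{\rm rect}(\pi).$$
*Each value is attained with two comonotone types. If the $Q_a(\cdot\mid x)$ are $L_Q$-Lipschitz, so are the quantile functions within each type. See Appendix A.2 for the proof.*

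So even exact rank invariance says nothing about the value of such a policy once a binary covariate is missing. Randomized policies and additional treatments can require more types. The next result gives the exact number.

**Theorem 2** (Exact number of types)**.** *Let $J\ge2$, $\delta\ge0$, $\kappa>0$ and $N=J(J+1)/2$.*

1. *For every observed law, $H_J(\pi)=0$ for every deterministic policy, and $H_N(\pi)=0$ for every policy.*
2. *Both numbers are optimal. Some observed law and deterministic policy have $H_{J-1}(\pi)>0$. Some observed law has*
$$\sup_\pi\underline V_{N-1}(\pi)>\sup_\pi\underline V_{\rm rect}(\pi).$$
3. *For $J=2$, the ratio $H_2(\pi)/H_1(\pi)$ can be arbitrarily close to one for a randomized policy. For any $J$ and $k$ such that the right side below is positive, some observed law and policy have $H_1(\pi)>0$ and*
$$\frac{H_k(\pi)}{H_1(\pi)}\ge1-9\Big(\frac{k}{J^2}\Big)^{1/3}.$$

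*All the examples have $J$ covariate values and piecewise uniform marginals. See Appendices A.1 and A.3 for the proof.*

For the upper bounds, we cover the outcome space by regions within which comonotone rearrangement cannot raise expected utility. For the lower bounds, $J-1$ strata force the unknown copula to be comonotone. In one further stratum, every least-favorable coupling charges many mutually incomparable blocks, and a comonotone type can charge only one of them.

Exact collapse uses the comonotone copula. Approximate collapse occurs for every copula, so a parametric dependence model is vulnerable too.

**Proposition 1** (Any prescribed copula)**.** *Let $J=2$ and let $\pi$ be deterministic. For every copula $C$ and every $k$, some $k$-type law with copula $C$ has value at most $\underline V_{\rm rect}(\pi)+2/(k+1)$. No bound smaller than $1/(k+1)$ holds for all copulas and observed laws. See Appendix A.4 for the proof.*

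### 4.2 Finite-Sample Certification of the Gain

Now let $J=2$ and suppose nothing is omitted. The value bound of Anonymous (2027, Theorem 2) contains the quantile estimation error, which the analyst cannot observe. We ask what can be guaranteed from $n$ observations alone.

**Definition 2** (Honest bound)**.** *Fix the joint law of covariates and treatment. A data-dependent pair $(\widehat\pi,\widehat L)$ is honest at level $\alpha$ if*
$$\Pr\{V(\widehat\pi;\mu)\ge\widehat L\}\ge1-\alpha$$
*under every law with this design that satisfies Assumptions 1–2 and has a shared copula given the observed covariates.*

**Theorem 3** (No distribution-free gain)**.** *Let $J=2$. Take any observed law and append an independent covariate $Z$. Let $\mathcal P$ be either one policy or the class of all policies of $x$, and put $V^\star=\sup_{\pi\in\mathcal P}\underline V_{\rm rect}(\pi)$. Let $(\widehat\pi,\widehat L)$ be honest for the covariates $(X,Z)$, with $\widehat\pi(\cdot,z)\in\mathcal P$ for each $z$.*

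*If $Z$ is uniform on $K$ values, then for every $t>0$,*
$$\Pr\Big\{\widehat L>V^\star+\frac nK+t\Big\}\le\alpha+\frac{n^2}{2K}+e^{-2Kt^2}.$$
*If $Z$ is uniform on $[0,1]$, then $\Pr\{\widehat L>V^\star\}\le\alpha$ for every $n$. See Appendix A.5 for the proof.*

This holds at every observed law, however large its gain. The sample cannot exclude the possibility that $Z$ encodes the type. Section 4.1 makes these alternatives simple: they are rank invariant, with at most three pairs of marginals at each $x$. For a fixed deterministic policy, two pairs suffice and Lipschitz quantiles are preserved.

The obstruction fades when $n$ exceeds $\sqrt K$, and that is the correct scale. Given fixed working marginals $\widetilde F$ satisfying Assumption 2, for instance fitted on another sample, put
$$d^2=\frac1{4B}\sum_{a=0}^1\mathbb E_X\int_{-B}^B\{F_a(y\mid X)-\widetilde F_a(y\mid X)\}^2\,dy .$$

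**Theorem 4** (Optimal certification rate)**.** *Let $J=2$ and $n\ge2$. Let $X$ be uniform on $K$ values and let treatment be assigned by a fair coin.*

1. *There are bounds $\widehat L(\pi)$, computed from the data and $\widetilde F$, such that with probability at least $1-\alpha$, for all policies at once,*
$$0\le\underline V_1(\pi)-\widehat L(\pi)\le\frac{4B}{\kappa}\Big(3d+\frac{5K^{1/4}}{\sqrt{\alpha n}}\Big).$$
2. *Suppose $4\mid K$, $\kappa\le1/2$ and $B\ge\delta+2$. There are an observed law and a fixed policy $\pi$ for which every honest bound, even one given the correct working model, satisfies*
$$\Pr\Big\{\underline V_1(\pi)-\widehat L\ge\frac1{16}\min\Big(1,\frac{K^{1/4}}{\kappa\sqrt n}\Big)\Big\}\ge\frac45-\alpha .$$

*See Appendix A.6 for the proof.*

The bounds in part 1 are honest for any learned policy, whether or not the working model is right. After truncation at zero, they match part 2 when $d=0$, for fixed $B$ and $\alpha<4/5$. With $q$ uniform binary covariates, the sample size needed for a fixed small error therefore has order $2^{q/2}$ in the worst case.

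### 4.3 The Optimal Sensitivity Constant

Following Anonymous (2027), let $\underline V^{\rho}(\pi)$ be the worst value over copula families satisfying $\inf_{\bar\gamma}\mathbb E_XW_1(\gamma_X,\bar\gamma)\le\rho$. Here $\bar\gamma$ ranges over copulas and $W_1$ uses the $\ell_1$ metric. Corollary 1 of that work bounds $\underline V_1-\underline V^\rho$ by $L_Q\rho/\kappa$.

**Theorem 5** (Sharp Wasserstein sensitivity)**.** *Let $J=2$ and let all $Q_a(\cdot\mid x)$ be $L_Q$-Lipschitz. Then every policy satisfies*
$$\underline V_1(\pi)-\underline V^{\rho}(\pi)\le\frac{L_Q\,\rho}{2\kappa}.$$
*If $\eta=\kappa/L_Q\le1/2$, one observed law and policy give equality for all $0\le\rho\le\eta(1-\eta)$, and the worst cases are two-type laws. See Appendix A.7 for the proof.*

In this range, an omitted binary covariate can do as much damage as any violation of the same Wasserstein size.

## 5 EXAMPLES

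Both examples are analytic calculations. We write $u$ for the control rank and $v$ for the treated rank.

### 5.1 From a Point to Almost the Whole Unit Interval

Take two equally likely groups, $+$ and $-$, and fix $L$ with $\eta=\kappa/L\le1/2$. Set
$$Q_0(u\mid\pm)=Lu,\qquad Q_1(v\mid+)=Lv+\delta+\kappa,\qquad Q_1(v\mid-)=Lv-\delta. \tag{1}$$
Treat only group $+$. The utilities in the two groups are
$$\Big[1-\frac{u-v}{\eta}\Big]_0^1\quad\text{and}\quad\Big[\frac{u-v}{\eta}\Big]_0^1 .$$
They sum to one, so every shared copula gives value $1/2$.

Under the shift $v=u-m\pmod 1$, group $+$ has expected utility
$$m+(1-m)[1-m/\eta]_0^1, \tag{2}$$
whose range is $[\eta,1]$. The range for group $-$ is therefore $[0,1-\eta]$. Shifts attain both rectangular endpoints (Appendix A.2), so
$$\mathcal I_1(\pi)=\{1/2\},\qquad\mathcal I_2(\pi)=[\eta/2,\;1-\eta/2].$$
At $\eta=0.02$, an omitted type containing one percent of the population lowers a point-identified value of $0.5$ to $0.01$.

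### 5.2 The Semi-Synthetic Design

Consider scenario $g=5$ of Anonymous (2027), in which $\delta=\kappa=1/4$ and strata are indexed by $r,b\in\{0,1\}$. Treat exactly when $r=0$, and let $p=\Pr(r=1)$. The advantage of the chosen arm is
$$\begin{cases}0.55+0.1b+4(v-u),&r=0,\\ 0.8-0.1b-4(v-u)-12(4v-3)_+^2,&r=1.\end{cases}$$
For $v\le3/4$, the first group scores one if $v\ge u$, and the second scores one if $v\le u$. Hence $\underline V_1\ge\frac34\min(p,1-p)$.

Now shift the chosen arm's rank down by $0.1$ in the first group and by $0.1375$ in the second. The score vanishes except on the segment that wraps around. Hence $\underline V_2\le0.1(1-p)+0.1375p$. For equal groups, the guarantee falls from at least $0.375$ to below $0.12$.

## 6 CONCLUSION

The shared-copula gain vanishes once an omitted covariate has $J$ levels for deterministic policies, or $J(J+1)/2$ levels for randomized ones, and neither number can be reduced. This does not contradict the guarantees of Anonymous (2027). It shows how strongly they depend on having the right covariates and on knowing that the quantile estimates are accurate. Our omitted types may be highly prognostic. Finding the sharp value under a bound on their prognostic strength remains open.

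## A PROOFS

We use the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19). It says that a function measurable in $x$ and continuous in a variable ranging over a compact metric space has a measurable optimal value and a measurable optimizer.

Copulas form a compact metric space under weak convergence. Expected utility at $x$ is continuous in the copula, because quantile functions have countably many discontinuities and copulas have uniform marginals. All pointwise optimizers below can therefore be chosen measurably. The other constructions use only conditioning and quantile functions, so they are measurable too.

### A.1 Rearrangement and Proof of Theorem 2(1)

Call $R\subseteq\mathbb R^J$ a *difference region* if it is defined by finitely many inequalities of the form $y_a-y_b\le t$. Let $\nu^\uparrow$ be the comonotone law with the same marginals as $\nu$.

**Lemma 1** (Rearrangement)**.** *If $\nu$ is concentrated on a difference region, so is $\nu^\uparrow$. Moreover, for any $\nu$,*
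$$\int(y_a-y_b-\delta)_+\,d\nu^\uparrow\le\int(y_a-y_b-\delta)_+\,d\nu .$$

*Proof.* If $Y_a\le Y_b+t$ almost surely, the quantile functions satisfy the same inequality. This proves the first claim. For the second, let $G_a$ be the marginal distribution functions of $\nu$. Then
$$\mathbb E(Y_a-Y_b-\delta)_+=\int\Pr(Y_b+\delta\le z<Y_a)\,dz\ge\int\{G_b(z-\delta)-G_a(z)\}_+\,dz .$$
Under $\nu^\uparrow$ the event is $\{G_a(z)<U\le G_b(z-\delta)\}$ for a uniform $U$, so equality holds. □

**Lemma 2** (Simultaneous domination)**.** *For every family of couplings $\mu$, there is a law $\mu'$ with $N$ comonotone types such that $V(\pi;\mu')\le V(\pi;\mu)$ for all policies. For one given deterministic policy, $J$ types suffice.*

*Proof.* Put $\tau=\delta+\kappa$. For each arm and each unordered pair, define the difference regions
$$R_a=\{y_a-y_b\ge\tau\ \text{ for all }b\ne a\},$$
$$R_{ab}=\{|y_a-y_b|\le\tau,\ \ y_j\le\min(y_a,y_b)\ \text{ for all }j\notin\{a,b\}\}.$$
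These $N$ regions cover $\mathbb R^J$, as one sees from the two largest coordinates. On $R_a$ all utilities are constant. On $R_{ab}$,
$$c_a=(y_a-y_b-\delta)_+/\kappa,\qquad c_b=(y_b-y_a-\delta)_+/\kappa,$$
and the other utilities vanish.

Assign each point to the first region containing it, and split $\mu_x$ accordingly. Replace each normalized piece of positive mass by its comonotone rearrangement. The marginals are preserved. By Lemma 1, each piece stays in its region and no arm's expected utility increases.

If the policy chooses arm $a$ at $x$, use instead $R_a$ and the $J-1$ regions
$$\{y_a-y_b\le\tau,\ \ y_j\le y_b\ \text{ for all }j\ne a\},\qquad b\ne a.$$
They cover $\mathbb R^J$, and $c_a=(y_a-y_b-\delta)_+/\kappa$ on the region indexed by $b$. The same argument applies. □

Applying Lemma 2 to a least-favorable rectangular family proves Theorem 2(1).

### A.2 Proof of Theorem 1

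Fix $x$. Let $Q$ and $R$ be the quantile functions of the chosen outcome $Y$ and the other outcome $Y'$. For $m\in[0,1]$, define
$$G_x(m)=\int_0^1s\{Q((u-m)\bmod1)-R(u)\}\,du .$$
This is the value of a coupling. It is continuous in $m$, because translation is continuous in $L^1$ and $s$ is Lipschitz.

**Step 1: A shift attains the minimum.** Take a minimizing coupling, with value $v_x$, and let $m=\Pr(Y-Y'\ge\delta+\kappa)$. Restrict the coupling to the complementary event. Let $\widetilde Q$ and $\widetilde R$ be the quantile functions, on $(0,1-m)$, of its two unnormalized marginals.

Each restricted distribution function lies between $F-m$ and $F$, where $F$ is the original one. Hence $Q(t)\le\widetilde Q(t)$ and $\widetilde R(t)\le R(t+m)$. We have $s(z)\le(z-\delta)_+/\kappa$, with equality for $z\le\delta+\kappa$. Lemma 1 now gives
$$
\begin{aligned}
G_x(m)&\le m+\int_0^{1-m}s\{Q(t)-R(t+m)\}\,dt\\
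&\le m+\frac1\kappa\int_0^{1-m}\{\widetilde Q(t)-\widetilde R(t)-\delta\}_+\,dt\;\le\;v_x .
\end{aligned}\tag{3}
$$

**Step 2: A shift attains the maximum.** Since $1-s(z)=s(2\delta+\kappa-z)$, we can apply Step 1 to the pair $(Y'+2\delta+\kappa,\,Y)$. Exchanging the two ranks turns a cyclic shift into another cyclic shift.

**Step 3: Intermediate values and types.** Choose measurable minimizing and maximizing shifts $m^-(x)$ and $m^+(x)$. By dominated convergence,
$$t\longmapsto\mathbb E_XG_X\{(1-t)m^-(X)+tm^+(X)\}$$
is continuous on $[0,1]$. It therefore takes every value in $\mathcal I_{\rm rect}(\pi)$.

For any shift $m(x)$, let the type record whether $u<m(x)$. Within each type, both ranks are increasing affine functions of one uniform variable, with slope $m(x)$ or $1-m(x)$. Thus both types are comonotone, and Lipschitz constants do not increase. □

### A.3 Proof of Theorem 2(2) and 2(3)

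**Step 1: Compactness.** Fix continuous bounded marginals. Consider the pairs $(C,\mu)$ in which $\mu$ has these marginals and is a mixture of at most $k$ laws with copula $C$. This set is compact.

Indeed, any sequence has a subsequence along which the copulas converge uniformly, the weights converge, and the components converge weakly. A limit component of positive weight is dominated by a multiple of the limit mixture, so its marginals are continuous. Its joint and marginal distribution functions are then pointwise limits. The identity $F=C(F_0,\dots,F_{J-1})$ passes to the limit, so this component has the limit copula.

**Step 2: Forcing the copula.** Give probability $\theta$ to a stratum $\star$, specified below. Divide the rest equally among strata $b=1,\dots,J-1$, in which
$$Y(0)\sim{\rm Unif}[\delta,\delta+1],\quad Y(b)\sim{\rm Unif}[0,1],\quad Y(j)\sim{\rm Unif}[-1,0]\ \ (j\ne0,b).$$
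In these strata, the comonotone coupling gives every arm zero utility.

Conversely, suppose arm 0 has zero expected utility in stratum $b$. Then $Y(0)-\delta\le Y(b)$ almost surely, and equal means force equality. The $(0,b)$ margin of the shared copula must then be comonotone. If this holds for every $b$, the whole copula is comonotone.

Fix a constant policy with $\pi_0>0$. Let $\psi_k$ be its minimum value in stratum $\star$ over couplings that are mixtures of $k$ comonotone laws. This minimum is attained by Step 1. Let $\psi_\infty$ be the minimum over all couplings. We claim that
$$\underline V_{\rm rect}(\pi)=\theta\psi_\infty,\qquad\lim_{\theta\downarrow0}\underline V_k(\pi)/\theta=\psi_k. \tag{4}$$
The first identity and the bound $\underline V_k\le\theta\psi_k$ are immediate.

For the reverse bound, take minimizers along a sequence $\theta\downarrow0$ realizing the lower limit, and pass to a convergent subsequence by Step 1. Their values in the strata $b$ are $O(\theta)$. Utilities are continuous, so the limit copula is comonotone. Their values in stratum $\star$ therefore have limit at least $\psi_k$. This proves (4).

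To define the marginals in $\star$, we specify finitely many integer vectors, whose entries we call *levels*. The *reference coupling* draws one vector $z$ uniformly and sets
$$Y(a)=(\delta+\kappa+1)z_a+U,$$
with one independent $U\sim{\rm Unif}[0,1]$. Under any coupling of these marginals, an arm with the uniquely highest level has utility one and the others have utility zero. The level vectors charged by a comonotone law form a chain in the coordinatewise order.

**Step 3: Deterministic policies.** Always choose arm 0. Take $z^0=(2,-1,\dots,-1)$. For $b\ge1$, let $z^b$ have level $0$ in arm 0, level $1$ in arm $b$, and level $-1$ elsewhere. These $J$ vectors are pairwise incomparable.

Under any coupling, arm 0 has utility zero if it is at level $0$ and another arm is at level $1$. Otherwise it has utility one. The first event has probability at most $(J-1)/J$. Equality requires the events "arm $b$ is at level 1" to partition the event "arm 0 is at level 0", up to null sets.

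Thus $\psi_\infty=1/J$, and every minimizer charges all $J$ vectors. Fewer than $J$ chains cannot do so. Hence $\psi_{J-1}>\psi_\infty$, and (4) gives $H_{J-1}>0$ for small $\theta$.

**Step 4: Randomized policies.** Index vectors by the $N$ sets $e$ consisting of one or two arms. Choose distinct positive integers $h_e$, with every singleton above every pair and $h_{\{0\}}$ the largest. Put
$$z^e_a=\begin{cases}h_e,&a\in e,\\0,&a=0,\ a\notin e,\\-1,&a\ne0,\ a\notin e.\end{cases}$$
If $h_e>h_{e'}$, then $z^e$ is larger on $e$, while $z^{e'}$ is larger on the nonempty set $e'\setminus e$. So the vectors are pairwise incomparable.

The reference coupling gives every arm expected utility $1/N$. Therefore $\sup_\pi\underline V_{\rm rect}(\pi)\le\theta/N$.

Take $\pi=(2,1,\dots,1)/(J+1)$ and any coupling. For a pair $e$, let $T_e$ be the event that both its arms are at level $h_e$ and no arm is higher. These events are disjoint, and each has probability at most $1/N$. Arm 0 is never below level $0$, so their union $T$ is exactly the event that the highest level is tied.

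Let $E$ be the event that arm 0 is uniquely highest. Then $\Pr(T^c)\ge J/N$ and $\Pr(E)\ge1/N$. The value in $\star$ is therefore at least
$$\frac{\Pr(T^c)+\Pr(E)}{J+1}\ge\frac1N .$$

Suppose the value equals $1/N$. Then each $T_e$ has probability $1/N$ and uses all the mass at level $h_e$. On $T_e$, no other arm can be at a pair level, nor at a singleton level, which would be higher. The level vector there is $z^e$.

On $T^c$ no pair level occurs. Since $\Pr(E)=1/N$, arm 0 is uniquely highest only at level $h_{\{0\}}$. Almost every point of $T^c$ thus has a coordinate at a singleton level, since otherwise arm 0 would be highest at level $0$. The expected number of such coordinates is $J/N=\Pr(T^c)$, so there is exactly one.

It follows that every minimizer charges all $N$ vectors $z^e$. Hence $\psi_{N-1}>1/N$, and (4) completes part 2.

**Step 5: The surviving fraction for $J=2$.** In Step 4, let arm 0 have levels $(0,1,3)$ and arm 1 have levels $(-1,1,2)$. With rows for arm 0, the policy's utility on the nine blocks is bounded below by
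$$\frac13\begin{pmatrix}2&1&1\\2&0&1\\2&2&2\end{pmatrix}.$$
For this matrix, the reversing permutation has value $3/9$ and every other permutation has value at least $4/9$.

Two chains must miss a block of the reversing permutation. That permutation then has weight zero in any Birkhoff decomposition of the block masses, so $\psi_2\ge4/9$. The comonotone coupling has value $4/9$. Thus $\psi_1=\psi_2=4/9>\psi_\infty$, and (4) gives $H_2/H_1\to1$.

**Step 6: The surviving fraction for general $J$.** Use the marginals of Step 4 and the uniform policy. Its value in $\star$ lies between $\Pr(T^c)/J$ and $1/J$, and $\psi_\infty=1/N$.

The expected number of coordinates with positive level is $J^2/N<2$. So more than $r$ coordinates are positive with probability at most $2/(r+1)$. Along a chain, the sets of positive coordinates are nested. The points of one chain with at most $r$ positive coordinates therefore meet at most $\binom r2$ of the events $T_e$. For $k$ comonotone types,
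$$\Pr(T)\le\frac kN\binom r2+\frac2{r+1}.$$
Choosing $r=\lfloor(2N/k)^{1/3}\rfloor$ gives $\Pr(T)\le t:=3\{k/(2N)\}^{1/3}$. In the range of $k$ in the statement,
$$\frac{\psi_k-\psi_\infty}{\psi_1-\psi_\infty}\ge\frac{(1-t)/J-1/N}{1/J-1/N}=1-\frac{J+1}{J-1}\,t>1-9\Big(\frac k{J^2}\Big)^{1/3}.$$
Equation (4) gives part 3 for small $\theta$. □

### A.4 Proof of Proposition 1

Fix $x$, and take $Q$, $R$ and $m$ as in (3). Put $\ell=(1-m)/(k+1)$. For $w<k$, give type $w$ the rank intervals
$$((w-1)\ell,\,w\ell)\quad\text{and}\quad(m+(w+1)\ell,\,m+(w+2)\ell)$$
for the chosen and the other arm, respectively. Type $k$ receives the two remaining intervals, each of length $m+2\ell$. Put a rescaled copy of $C$ on each square, with coordinates ordered by arm and mass equal to the side length.

On type $w<k$, the utility is at most $s\{Q(t)-R(t+m)\}$ for every $t\in(w\ell,(w+1)\ell)$. By (3), the total value is at most $v_x+2\ell$. Averaging over $X$ proves the upper bound.

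For the lower bound, take one stratum, $Y(0)=LU_0$ and $Y(1)=\delta+LU_1$ with uniform ranks, and always treat. Then $\underline V_{\rm rect}=0$. Let $C$ be countermonotone and put $\eta=\kappa/L$. The value of any $k$-type law is at least $q=\Pr(U_1-U_0\ge\eta)$.

Within a type, $U_1$ increases while $U_0$ decreases. So the event $\{U_1-U_0<\eta\}$ in that type lies in $\{U_1\le t+\eta,\ U_0\ge t\}$ for some $t\in[0,1]$. In the whole population, the latter event has probability
$$\Pr(U_1\le t+\eta)-\Pr(U_0<t)+\Pr(U_0<t,\ U_1>t+\eta)\le\eta+q .$$
Summing over types gives $1-q\le k(\eta+q)$. Thus $q\ge1/(k+1)-\eta$, and $L$ can be arbitrarily large. □

### A.5 Proof of Theorem 3

**Step 1: A least-favorable law.** There is a family $\mu$ with $V(\pi;\mu)\le V^\star$ for all $\pi\in\mathcal P$. For a single policy, take a rectangular minimizer. For all policies, the minimax theorem gives at each $x$
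$$\min_{\mu_x}\max_a\int c_a\,d\mu_x=\max_{\pi(x)}\min_{\mu_x}\sum_a\pi_a(x)\int c_a\,d\mu_x .$$
Choose measurable optimizers on both sides and integrate.

By Lemma 2, we may take $\mu$ to have three comonotone types. For a fixed deterministic policy we may use the two types of Theorem 1. Choose a measurable function $w(x,\xi)$ that has distribution $(p_w(x))_w$ when $\xi$ is uniform on $[0,1]$.

**Step 2: Encoding the type.** Draw independent uniform variables $\xi_1,\dots,\xi_K$. Let $P_\xi$ keep the law of $(X,Z,A)$ and give the potential outcomes the law $\mu_{x,w(x,\xi_z)}$ at $(x,z)$. Each $P_\xi$ satisfies Assumptions 1–2 and is rank invariant given $(X,Z)$. Honesty therefore applies to it.

Let $\overline P$ be the joint law of $\xi$ and a sample from $P_\xi$. Given distinct $Z_1,\dots,Z_n$, the variables $\xi_{Z_i}$ are independent and uniform. The sample then has the same conditional law as when $Z$ is irrelevant. The two sample laws thus differ in total variation by at most $n^2/(2K)$.

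**Step 3: The true value.** Condition on the sample, on any randomization in the procedure, and on $\xi_z$ for the sampled values of $z$. The true value of $\widehat\pi$ is an average over $z$ of $K$ terms in $[0,1]$. At most $n$ terms belong to sampled values. The others are conditionally independent, with means at most $V^\star$.

By Hoeffding's inequality, the true value exceeds $V^\star+n/K+t$ with $\overline P$-probability at most $e^{-2Kt^2}$. By honesty, $\widehat L$ exceeds the true value with $\overline P$-probability at most $\alpha$. Adding the total variation bound proves the first claim.

For continuous $Z$, apply the same argument to $K$ equal subintervals. Let $K\to\infty$ and then $t\downarrow0$. □

### A.6 Proof of Theorem 4

**Upper bound.** The cell $S_i=(X_i,A_i)$ is uniform on $2K$ values. Work in $L^2([-B,B],dy/(2B))$, and put
$$\zeta_i(y)=\mathbf 1\{Y_i\le y\}-\widetilde F_{A_i}(y\mid X_i),\qquad\Delta_{S_i}=\mathbb E(\zeta_i\mid S_i).$$
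Then $\|\zeta_i\|\le1$ and $\mathbb E\|\Delta_S\|^2=d^2$. Let $\widehat D$ be the U-statistic with kernel $2K\,\mathbf 1\{S_i=S_j\}\langle\zeta_i,\zeta_j\rangle$.

The kernel has mean $d^2$ and second moment at most $2K$. Its conditional mean given observation $i$ is $\langle\zeta_i,\Delta_{S_i}\rangle$, with second moment at most $d^2$. The variance formula for U-statistics gives
$${\rm Var}(\widehat D)\le\frac{4d^2}n+\frac{8K}{n^2}.$$
Put $b=5\sqrt K/(\alpha n)$. By Chebyshev's inequality, with probability at least $1-\alpha$,
$$|\widehat D-d^2|\le\frac{2d}{\sqrt{\alpha n}}+\frac{\sqrt{8K}}{\sqrt\alpha\,n}\le\frac{d^2}2+b .$$
On this event, $d^2\le2(\widehat D+b)\le3d^2+4b$.

Let $\widetilde V_1$ be the shared-copula value under $\widetilde F$. The score is $1/\kappa$-Lipschitz, and the $L^1$ distances between quantile functions and between distribution functions agree. For every policy, Cauchy–Schwarz then gives
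$$|\underline V_1(\pi)-\widetilde V_1(\pi)|\le\frac1\kappa\sum_a\mathbb E_X\int|F_a-\widetilde F_a|\,dy\le\frac{4Bd}\kappa .$$
Set
$$\widehat L(\pi)=\widetilde V_1(\pi)-\frac{4B}\kappa\sqrt{2(\widehat D+b)_+}.$$
On the same event, $0\le\underline V_1(\pi)-\widehat L(\pi)\le(4B/\kappa)(3d+2\sqrt b)$. This proves part 1.

**Lower bound.** Let $P_0$ be the observed law of (1) with $L=1$ and $K/2$ cells in each group. Treat only group $+$, so that $\underline V_1=1/2$. Put
$$\epsilon=\min\{\kappa,K^{1/4}/\sqrt n\},\qquad\omega(t)=\min(t,1-t).$$
Pair the cells of group $+$. Give the two cells of each pair opposite signs $\sigma_x$, using independent fair coins for different pairs.

In such a cell, let $T$ have distribution function $t+\sigma_x\epsilon\omega(t)$ on $[0,1]$, and set
$$Y(1)=\delta+\kappa+T,\qquad Y(0)=T+\sigma_x\epsilon\omega(T).$$
Then $Y(0)$ is still uniform. Use the comonotone coupling in group $-$. The resulting law $P_\sigma$ is rank invariant.

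Utility is zero in group $-$, one when $\sigma_x=-1$, and $1-\epsilon\omega(T)/\kappa$ when $\sigma_x=1$. Since $\mathbb E\,\omega(T)=1/4$, the true value is $1/2-\epsilon/(16\kappa)$ for every $\sigma$.

Put $\sigma_x=0$ in group $-$. The likelihood ratio of one observation relative to $P_0$ is $\Lambda_\sigma=1+\epsilon\sigma_XA\,\omega'(Y-\delta-\kappa)$, read as one when $\sigma_XA=0$. For independent $\sigma$ and $\sigma'$,
$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=1+\frac{\epsilon^2}K\sum_{j=1}^{K/4}e_j,$$
where the $e_j$ are independent fair signs. The mixture of the laws $P_\sigma^n$ therefore satisfies, relative to $P_0^n$,
$$1+\chi^2\le\cosh(n\epsilon^2/K)^{K/4}\le\exp\{n^2\epsilon^4/(8K)\}\le e^{1/8}.$$
Its total variation distance from $P_0^n$ is at most $\frac12\sqrt{e^{1/8}-1}<1/5$.

Under the mixture, honesty gives $\widehat L\le1/2-\epsilon/(16\kappa)$ with probability at least $1-\alpha$. The same event has probability at least $4/5-\alpha$ under $P_0$. The working model is fixed throughout and may equal the marginals of $P_0$. □

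### A.7 Proof of Theorem 5

At a given $x$, let $q=\pi_1(x)$. The utility is $\phi\{Q_1(v\mid x)-Q_0(u\mid x)\}$, where
$$\phi(t)=q\,s(t)+(1-q)\,s(-t).$$
The slopes of $\phi$ lie in $[-(1-q)/\kappa,\,q/\kappa]$. Thus $\phi(t)-(2q-1)t/(2\kappa)$ is $1/(2\kappa)$-Lipschitz.

The subtracted linear term has the same expectation under every copula. The values under two copulas $\gamma$ and $\bar\gamma$ therefore differ by at most $L_QW_1(\gamma,\bar\gamma)/(2\kappa)$. Averaging over $X$ and taking infima proves the upper bound.

For equality, take (1) with $L=L_Q$. Use the comonotone copula in group $-$ and the shift by $m\in[0,\eta]$ in group $+$. This is a two-type law. Coupling through the same $u$ shows that the shift is within $W_1$-distance $2m(1-m)$ of the comonotone copula. The family is therefore feasible for $\rho=m(1-m)$.

By (2), its value is
$$\frac12-\frac{m(1-m)}{2\eta}=\underline V_1(\pi)-\frac{L_Q\rho}{2\kappa}.$$
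As $m$ ranges over $[0,\eta]$, the radius $\rho$ covers $[0,\eta(1-\eta)]$. □
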